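# A decentralized gradient algorithm for complex homogeneous polynomial systems with more unknowns than equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Mou, Morse and Helmke showed that a network can solve a linear equation by a gradient flow in which each agent moves toward its neighbors while staying on its own hyperplane. We show that the same mechanism solves polynomial equations over the complex numbers. The agents of a fixed, undirected, connected graph hold homogeneous polynomial equations in $n$ complex unknowns, fewer than $n$ equations in all. The polynomials are otherwise arbitrary, and their zero sets may be singular, reducible or mutually tangent. For almost every choice of positive definite Hermitian weights, and almost every initial condition, the flow exists for all time and all agents converge to the same nonzero solution. Convergence is exponential if the zero sets are smooth and transversal at the limit. The discrete-time projected consensus algorithm, with unit weights and rare random perturbations of summable size, converges almost surely to a nonzero solution from every nonzero initial state. Homogenization extends these results to square inhomogeneous systems without solutions at infinity. We give no bound on the time needed to come near a solution.

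## 1. Introduction

Gradient flows on manifolds are a well-established means of solving problems of linear algebra [12]. Anderson, Mou, Morse and Helmke [2] used one to solve $Ax=b$ on a network. Each agent knows one equation and confines its state to the corresponding hyperplane. Together the agents follow the gradient of their total disagreement on the product of the hyperplanes. The authors close by suggesting that this device, a consensus problem posed on a product of manifolds, should have uses beyond linear equations. This paper asks how far it reaches.

The apparent obstacle is convexity, which is what excludes false minima in [2]. Extensions with global guarantees rely on convexity or on a contraction property. They treat affine sets [20, 22], convex sets [21] and fixed points of paracontractions [9]. For nonconvex sets, the general results give local convergence [17], or convergence to a stationary point which need not be a solution [4, 27]. Annealing reaches global minima of smooth costs by using enough noise to cross barriers [25]. Almost global convergence of gradient methods is known for special structures, such as matrix factorization [28] and consensus on certain convex surfaces [18]. On other real surfaces it can fail even when all agents share the same constraint [19].

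We show that over $\mathbb C$, convexity can be replaced by a count of dimensions. Fewer than $n$ homogeneous equations in $n$ complex unknowns always have a nonzero solution. Under this same condition, a generically weighted form of the flow of [2] finds one from almost every initial state, on any connected graph. Each agent updates and transmits a single $n$-vector, and uses only first-order information about its own equations.

Centralized methods with global guarantees for complex systems include global Newton methods [13, 24] and homotopy continuation, for which polynomial average complexity is known [6, 15]. They work with the Jacobian of the whole system. The flow studied here is autonomous and needs no start system, and no agent sees another's equations. We make no complexity claim for it.

The proof draws on several known ideas.

- Comparing second variations along $w$ and $\sqrt{-1}\,w$ goes back to Andreotti and Frankel [3]. Frankel [8] used it to show that two complex submanifolds must meet.
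- Avoidance of unstable equilibria through the center-stable manifold theorem is as in [16].
- Avoidance of thin sets by flows that control volume is as in [1].
- Removing degenerate critical points on singular sets by a generic choice of function is a principle of stratified Morse theory [10]. See [7] for a counterpart in optimization.

The main technical difficulty lies in the last item. Singularities cannot be assumed away, since every nonlinear cone has one at the origin. They cannot be perturbed away either, since that would change the solutions. We show that local weights, which leave the solutions untouched, provide enough freedom.

Section 2 derives the algorithms and states the results, and Section 3 proves them. Section 4 treats rates of convergence. Section 5 lists open questions.

## 2. Establishing the consensus equations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected connected graph with $m\ge2$ vertices, Laplacian $L$ and neighbor sets $\mathcal N_i$. Agent $i$ knows some homogeneous polynomials on $\mathbb C^n$, whose common zero set is a cone $\mathcal M_i$. Let $c_i$ be the largest complex codimension of an irreducible component of $\mathcal M_i$. Our hypothesis is

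$$c_1+c_2+\dots+c_m<n. \tag{1}$$

Since $c_i$ is at most the number of equations held by agent $i$, condition (1) holds whenever there are fewer than $n$ equations in all. A *solution* is a nonzero point of $\bigcap_i\mathcal M_i$.

Let $\mathcal M_i^\circ$ be the set of nonzero smooth points of $\mathcal M_i$. Put $\mathcal M=\prod_i\mathcal M_i$ and $\mathcal M^\circ=\prod_i\mathcal M_i^\circ$. For initial conditions, "almost every" refers to Riemannian volume on each connected component of $\mathcal M^\circ$.

The *weights* are positive definite Hermitian $n\times n$ matrices, one matrix $W_{ij}=W_{ji}$ for each edge and one matrix $B_i$ for each agent. *Unit weights* are all equal to $I$. For $X=(x_1,\dots,x_m)$ define

$$V(X)=\frac12\sum_{(i,j)\in\mathcal E}(x_i-x_j)^*W_{ij}(x_i-x_j),\qquad \xi_i=\sum_{j\in\mathcal N_i}W_{ij}(x_i-x_j).$$

We give $\mathbb C^{mn}$ the inner product $\langle X,Y\rangle=\sum_ix_i^*B_iy_i$, with norm $\|\cdot\|$. The standard Euclidean norm is written $|\cdot|$. The operator $H$ defined by $(HX)_i=B_i^{-1}\xi_i$ is self-adjoint and nonnegative, and $V=\frac12\langle X,HX\rangle$. Its kernel consists of the consensus states $(z,\dots,z)$.

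The state $X=0$ minimizes $V$ but is not a solution. The appropriate measure of disagreement is therefore

$$R(X)=\frac{\langle X,HX\rangle}{\|X\|^2}.$$

Although $\mathcal M$ need not be convex, $R$ has no false minima on it.

**Proposition 1.** *Assume (1), and let $X\in\mathcal M$ with $\|X\|=1$. For every $r>0$ there is a consensus state $Z$ such that*

$$\|Z\|=r,\qquad X+Z\in\mathcal M,\qquad R(X+Z)\le\frac{R(X)}{1+r^2}.$$

*In particular, the local minima of $R$ on $\mathcal M\setminus\{0\}$ are exactly the states $(\zeta,\dots,\zeta)$ with $\zeta$ a solution.*

For $x\in\mathcal M_i^\circ$, let $P_i(x)$ be the $B_i$-orthogonal projection onto the tangent space $T_x\mathcal M_i$. The gradient flow of $V$ on $\mathcal M^\circ$ is

$$\dot x_i=-P_i(x_i)\,B_i^{-1}\sum_{j\in\mathcal N_i}W_{ij}(x_i-x_j),\qquad x_i(0)\in\mathcal M_i^\circ. \tag{2}$$

In compact form it reads $\dot X=-P(X)HX$. With unit weights and a single equation $f_i=0$ per agent, it becomes

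$$\dot x_i=-\Big(I-\frac{a_ia_i^*}{a_i^*a_i}\Big)\sum_{j\in\mathcal N_i}(x_i-x_j),\qquad a_i^*=Df_i(x_i), \tag{3}$$

wherever $a_i\neq0$. For linear $f_i$ this is the flow of [2].

The following is the main result.

**Theorem 1.** *Let $\mathcal G$ be connected and let $\mathcal M_1,\dots,\mathcal M_m$ be any complex algebraic cones satisfying (1). For all weights outside a closed set of measure zero, which depends on the graph and the cones, the following hold.*

*(i) For almost every initial condition, the trajectory of (2) exists for all $t\ge0$, and there is a solution $\zeta\neq0$ such that $x_i(t)\to\zeta$ for every $i$.*

*(ii) If a line of solutions is isolated as a point of projective space, then the initial conditions for which $\zeta$ lies on that line have positive measure.*

Weights drawn independently from any densities are thus admissible with probability one. They can be as close to $I$ as desired.

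**Corollary 1.** *Let agent $i$ hold a nonconstant polynomial $f_i$ on $\mathbb C^m$, not necessarily homogeneous. Suppose the highest-degree parts of $f_1,\dots,f_m$ have no common nonzero root. Apply (2) to the homogenized equations, with states $x_i=(x_{i0},x_i')\in\mathbb C\times\mathbb C^m$. For almost all weights and initial conditions, the ratios $x_i'(t)/x_{i0}(t)$ converge to one and the same root of $f_1=\dots=f_m=0$.*

For the equation $Ax=b$, the hypothesis of the corollary says exactly that $A$ is nonsingular.

There are two ways to dispense with generic weights. The first uses the discrete-time projected consensus algorithm of [21]. Let $\Pi_i(y)$ be a Euclidean nearest point to $y$ in $\mathcal M_i$, with ties broken by any measurable rule. Fix $0<h<1/\lambda_{\max}(L)$ and set

$$x_i(k+1)=\Pi_i\Big(x_i(k)-h\sum_{j\in\mathcal N_i}\big(x_i(k)-x_j(k)\big)+\nu_i(k)\Big). \tag{4}$$

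The perturbations $\nu_i(k)$ vanish except at the times $k=\ell!$, $\ell=1,2,\dots$. At such a time they are drawn independently and uniformly from the ball in $\mathbb C^n$ with center $0$ and radius $2^{-\ell}\max_j|x_j(k)|$. The agents can obtain this maximum by pausing for $m-1$ rounds of scalar exchanges.

**Theorem 2.** *Let $\mathcal G$ be connected and let the complex algebraic cones $\mathcal M_i$ satisfy (1). For every nonzero $X(0)\in\mathcal M$, with probability one there is a solution $\zeta\ne0$ such that the iterates (4) satisfy $x_i(k)\to\zeta$ for every $i$.*

The step size $h$ depends only on the graph. As an example, one agent may hold the cone of complex $p\times q$ matrices of rank at most $r\le\min(p,q)$, while the others hold fewer than $r(p+q-r)$ homogeneous linear equations. Then (4) finds a nonzero solution of rank at most $r$, using only truncated singular value decompositions and linear projections.

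The second way is to let the equations be generic. In that case (3) needs neither weights nor homogenization.

**Theorem 3.** *Let $\mathcal G$ be connected and fix degrees $d_1,\dots,d_m\ge1$. For almost every system of polynomials $f_1,\dots,f_m$ of these degrees on $\mathbb C^m$, the following holds. From almost every initial condition with $f_i(x_i(0))=0$, all the states in (3) converge exponentially fast to one and the same root of the system.*

**Remark 1.** Theorem 1 needs both the complex field and condition (1), even when a solution exists.

Over $\mathbb R$, give one agent the plane $z_1=2z_3$ and another the cone $z_2^2z_3=z_1^3-z_1z_3^2$. They share the point $(2,\sqrt6,1)$. The real cubic curve has an oval on which $-1\le z_1/z_3\le0$, and this oval misses the plane. An agent starting above the oval never leaves it.

Over $\mathbb C$, give $n$ agents the equations $z_1z_2=0$, $z_2=0,\dots,z_n=0$, so that $\sum_ic_i=n$. The solutions are the nonzero multiples of $e_1$. If the first agent starts on the component $z_1=0$, it stays there.

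## 3. Proof of main results

The proof of Theorem 1 has four steps. Almost no trajectory reaches a singular point in finite time. Every trajectory that exists for all time converges in direction. For generic weights, a limiting direction which is not a consensus state is a smooth point. Finally, such a point is an unstable equilibrium and attracts only a null set. We use the standard properties of semialgebraic sets (dimension, choice, and partition into manifolds) as found in [5].

**Proof of Proposition 1.** Let $F$ be an irreducible component through $0$ of the algebraic set

$$\{z\in\mathbb C^n:\ x_i+z\in\mathcal M_i\text{ for all }i\}.$$

By the affine dimension theorem [11, Proposition I.7.1], $\dim F\ge n-\sum_ic_i\ge1$. Hence $F$ is connected and unbounded.

Write $Z=(z,\dots,z)$. The linear function $z\mapsto\langle X,Z\rangle$ is either identically zero on $F$ or an open map from $F$ to $\mathbb C$. In either case, the maximum of its real part over $\{z\in F:\|Z\|\le r\}$ is attained at a point with $\|Z\|=r$. This maximum is nonnegative, so $\|X+Z\|^2\ge1+r^2$. Since $HZ=0$, the numerator of $R$ is unchanged. ∎

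We shall use the following identity three times. Let $K$ be self-adjoint, and restrict $\phi(X)=\frac12\langle X,KX\rangle$ to a complex submanifold with second fundamental form $\mathrm{II}$. Its Riemannian Hessian is

$$\operatorname{Hess}\phi(w,w)=\langle w,Kw\rangle+\operatorname{Re}\langle KX,\mathrm{II}(w,w)\rangle. \tag{5}$$

The second fundamental form of a complex submanifold is complex bilinear. Therefore

$$\operatorname{Hess}\phi(w,w)+\operatorname{Hess}\phi(\sqrt{-1}\,w,\sqrt{-1}\,w)=2\langle w,Kw\rangle. \tag{6}$$

Note also that $P(X)X=X$, because $\mathcal M$ is a cone. Along (2) this gives

$$\frac{d}{dt}\log\|X\|=-R(X). \tag{7}$$

**Lemma 1.** *For any weights, almost every trajectory of (2) exists in $\mathcal M^\circ$ for all $t\ge0$.*

**Proof.** Let $\Omega$ be a connected component of $\mathcal M^\circ$, of complex dimension $k$. Its closure is an irreducible variety, and $\Sigma=\overline\Omega\setminus\Omega$ is algebraic of dimension at most $k-1$. By homogeneity it suffices to consider $\|X(0)\|\le1$. By (7), the trajectory then stays in the unit ball and has speed at most $\|H\|$.

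Summing (6) over a unitary basis of the tangent space shows that the vector field has divergence $-2\operatorname{tr}(PHP)\ge-2\operatorname{tr}H$. No curvature term appears. The time-$t$ map $\varphi_t$ is injective on its domain, so for measurable $E\subset\Omega$,

$$\operatorname{vol}\varphi_t^{-1}(E)\le e^{2t\operatorname{tr}H}\operatorname{vol}E.$$

Let $E_\delta$ be the set of points of $\Omega$ in the unit ball within distance $\delta$ of $\Sigma$. A bounded part of $\Sigma$ is covered by $O(\delta^{-(2k-2)})$ balls of radius $\delta$. Any ball of radius $2\delta$ contains volume $O(\delta^{2k})$ of $\Omega$. Both are standard bounds for semialgebraic sets [26]. Hence $\operatorname{vol}E_\delta=O(\delta^2)$.

A maximal trajectory which ends at a time $t_*\le T$ converges to a point of $\Sigma$. At the last multiple of $\delta$ before $t_*$, it lies in $E_{\|H\|\delta}$. The initial points of all such trajectories therefore lie in a set of volume at most

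$$(T/\delta+1)\,e^{2T\operatorname{tr}H}\,O(\delta^2).$$

Let $\delta\to0$, and then take the union over $T=1,2,\dots$. ∎

Next we need the Łojasiewicz inequality on a manifold which is not closed. This form is known [14], and we include the short proof.

**Lemma 2.** *Let $S$ be a bounded semialgebraic $C^1$ submanifold of a Euclidean space, $\phi$ a real polynomial, and $\lambda\in\mathbb R$. There are $c,\delta>0$ and $\theta\in(\frac12,1)$ such that*

$$\|\operatorname{grad}_S\phi\|\ge c\,|\phi-\lambda|^\theta$$

*at all points of $S$ where $|\phi-\lambda|<\delta$.*

**Proof.** We treat $\phi>\lambda$; the other side is symmetric. The level sets $S\cap\{\phi=\lambda+r\}$ are either empty for all small $r>0$, or nonempty for all small $r>0$. In the second case, let $g(r)$ be the infimum of $\|\operatorname{grad}_S\phi\|$ on the level set. Choose a semialgebraic curve $\gamma$ in $S$ with

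$$\phi(\gamma(r))=\lambda+r,\qquad\|\operatorname{grad}_S\phi(\gamma(r))\|\le g(r)+r.$$

Since $\gamma$ is bounded, its Puiseux expansion gives $\|\gamma'(r)\|\le Cr^{-\theta}$ for some $\theta\in(\frac12,1)$. Differentiating $\phi(\gamma(r))$ gives $1\le(g(r)+r)Cr^{-\theta}$. Thus $g(r)\ge r^\theta/(2C)$ for small $r$. ∎

To describe possible limits at singular points, let $\mathcal C_i\subset\mathbb C^n\times\mathbb C^n$ be the closure of

$$\{(x,\eta):\ x\in\mathcal M_i^\circ,\ \ \eta^*w=0\text{ for all }w\in T_x\mathcal M_i\}.$$

After conjugation of $\eta$, this is the conormal variety of $\mathcal M_i$. Each of its irreducible components is the closure of a vector bundle of total complex dimension $n$. Let $\mathcal C_i'$ be the part of $\mathcal C_i$ where $x\notin\mathcal M_i^\circ$. It meets each component in a proper subvariety, so

$$\dim_{\mathbb R}\mathcal C_i=2n,\qquad\dim_{\mathbb R}\mathcal C_i'\le2n-2. \tag{8}$$

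Neither set depends on the weights. Both are invariant under $(x,\eta)\mapsto(\alpha x,\alpha\eta)$ for complex $\alpha\ne0$. Moreover $\eta^*x=0$ on $\mathcal C_i$, since $x\in T_x\mathcal M_i$.

**Lemma 3.** *For all weights outside a closed set of measure zero, the following holds. If $X\in\mathcal M\setminus\{0\}$ and $\lambda>0$ satisfy*

$$(x_i,\ \xi_i-\lambda B_ix_i)\in\mathcal C_i\quad\text{for all }i, \tag{9}$$

*then $X\in\mathcal M^\circ$.*

**Proof.** All dimensions in this proof are real. Let $\omega$ be the dimension of the space of weights. Fix a nonempty set $J\subset\mathcal V$, which will be the set of agents with $x_i\ne0$. Let $\mathcal E_J$ be the set of edges with both ends in $J$, and let $p$ be the number of connected components of $(J,\mathcal E_J)$. For $\mathcal F\subset\mathcal E_J$, write $\operatorname{rk}\mathcal F$ for the rank of the oriented incidence matrix of $(J,\mathcal F)$. Then $\operatorname{rk}\mathcal E_J=|J|-p$.

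Put $x_i=0$ for $i\notin J$. Let $\mathcal Z$ be the semialgebraic set of tuples $(\lambda,(x_i,\eta_i)_{i\in J},W,B)$ with $\lambda>0$ and

$$x_i\ne0,\qquad(x_i,\eta_i)\in\mathcal C_i,\qquad\lambda B_ix_i=\xi_i-\eta_i\qquad(i\in J). \tag{10}$$

We first show that

$$\dim\mathcal Z\le\omega+1+p. \tag{11}$$

Split $\mathcal Z$ into finitely many pieces according to the set $\mathcal E_0\subset\mathcal E_J$ of edges $(i,j)$ for which $x_j$ is a *real* multiple of $x_i$. Put $\mathcal E_1=\mathcal E_J\setminus\mathcal E_0$. On each piece we choose the entries of the tuple in three stages.

*(a) The number $\lambda$ and the pairs $(x_i,\eta_i)$.* The pairs range over a set of dimension $2n|J|$. A torus of dimension $|J|$ acts freely on this set, multiplying each pair by its own phase. Within an orbit, each edge of $\mathcal E_0$ fixes a difference of two phases modulo $\pi$. The tuples with the given $\mathcal E_0$ therefore meet each orbit in codimension at least $\operatorname{rk}\mathcal E_0$. This stage contributes at most $1+2n|J|-\operatorname{rk}\mathcal E_0$ dimensions.

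*(b) The edge weights.* Multiply the last equation of (10) by $x_i^*$ and take imaginary parts. Since $x_i^*\eta_i=0$, we obtain

$$\sum_{j\in\mathcal N_i\cap J}\operatorname{Im}(x_i^*W_{ij}x_j)=0\qquad(i\in J). \tag{12}$$

The quantity $\operatorname{Im}(x_i^*W_{ij}x_j)$ changes sign when $i$ and $j$ are exchanged. As a linear function of the Hermitian matrix $W_{ij}$, it vanishes identically exactly when $x_jx_i^*$ is Hermitian, that is, when $(i,j)\in\mathcal E_0$. Thus (12) is Kirchhoff's current law for independently adjustable currents on the edges of $\mathcal E_1$. It imposes $\operatorname{rk}\mathcal E_1$ independent linear conditions on $W$.

*(c) The agent weights.* Equation (10) now prescribes $B_ix_i$ for each $i\in J$. For $x\ne0$, the map $B\mapsto Bx$ on Hermitian matrices has image $\{y:\operatorname{Im}x^*y=0\}$, and hence has rank $2n-1$. This imposes $(2n-1)|J|$ conditions on $B$.

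Adding the three stages gives the bound

$$\omega+1+|J|-\operatorname{rk}\mathcal E_0-\operatorname{rk}\mathcal E_1.$$

Since $\operatorname{rk}\mathcal E_0+\operatorname{rk}\mathcal E_1\ge|J|-p$, this proves (11).

Multiplying all the pairs in one component of $(J,\mathcal E_J)$ by the same nonzero complex number preserves (10). So every nonempty fiber of the projection from $\mathcal Z$ to the space of weights has dimension at least $2p$. A state $X\notin\mathcal M^\circ$ which satisfies (9) falls under one of three cases.

*Case 1: $p\ge2$.* The projection of $\mathcal Z$ has dimension at most $\omega+1-p<\omega$.

*Case 2: $p=1$, and $x_i\notin\mathcal M_i^\circ$ for some $i\in J$.* In stage (a), $\mathcal C_i$ is replaced by $\mathcal C_i'$. By (8), the bound (11) drops by two. The fibers still have dimension at least two, so the projection has dimension at most $\omega-2$.

*Case 3: $p=1$ and $J\ne\mathcal V$.* Since $\mathcal G$ is connected, some $i\notin J$ has a neighbor $j\in J$. Condition (9) for agent $i$ says that

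$$\Big(0,\ -\sum_{l\in\mathcal N_i}W_{il}x_l\Big)\in\mathcal C_i'.$$

Given the states and the other edge weights, this confines $W_{ij}x_j$ to a set of dimension at most $2n-2$. The map $W_{ij}\mapsto W_{ij}x_j$ has rank $2n-1$, and $W_{ij}$ does not occur in (12). So stage (b) loses at least one further dimension. The new condition is invariant under common scaling, so the fibers again have dimension at least two. The projection has dimension at most $\omega-1$.

There are finitely many choices of $J$, $i$ and $j$. The exceptional weights therefore lie in a semialgebraic set of dimension less than $\omega$, whose closure has measure zero. ∎

**Proof of Theorem 1.** Fix weights as in Lemma 3. By Lemma 1, we may restrict attention to trajectories that exist for all time. Put $U=X/\|X\|$, which moves on the manifold $S=\mathcal M^\circ\cap\{\|X\|=1\}$. From (2) and (7),

$$\dot U=-P(U)\big(H-R(U)\big)U=-\tfrac12\operatorname{grad}_SR. \tag{13}$$

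Hence $R(U(t))$ decreases to a limit $\lambda\ge0$. If the limit is attained at a finite time, then $U$ is constant from then on. Otherwise Lemma 2 gives, for large $t$,

$$-\frac d{dt}(R-\lambda)^{1-\theta}=(1-\theta)(R-\lambda)^{-\theta}\|\operatorname{grad}_SR\|\,\|\dot U\|\ge(1-\theta)c\,\|\dot U\|. \tag{14}$$

In both cases $U$ has finite length, and it converges to some $U_\infty\in\mathcal M$.

Suppose $\lambda>0$. There are times $t_k\to\infty$ at which $\dot U\to0$. At these times the normal vectors $(I-P)(H-R)U$ converge to $(H-\lambda)U_\infty$. Multiplying the $i$-th block by $B_i$ shows that $U_\infty$ satisfies (9). By Lemma 3, $U_\infty$ lies in $S$, and by continuity it is an equilibrium of (13). Thus $PHU_\infty=\lambda U_\infty$.

By (1), the $m$ tangent spaces at $U_\infty$ share a nonzero vector $v$. Put $w=(v,\dots,v)$. Then $Hw=0$, and

$$\lambda\langle w,U_\infty\rangle=\langle w,PHU_\infty\rangle=\langle Hw,U_\infty\rangle=0.$$

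So $w$ and $\sqrt{-1}\,w$ are both tangent to $S$.

The function $\phi(X)=\frac12\langle X,(H-\lambda)X\rangle$ has a critical point on $\mathcal M^\circ$ at $U_\infty$, and it equals $\frac12(R-\lambda)$ on $S$. By (6), the values of its Hessian on $w$ and $\sqrt{-1}\,w$ add up to $-2\lambda\|w\|^2<0$. Hence the linearization of (13) at $U_\infty$ has a positive eigenvalue.

By the center-stable manifold theorem [23, Theorem III.7], such an equilibrium has a neighborhood in which the points whose forward orbits never leave lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. A trajectory with $\lambda>0$ therefore lies on one of countably many null sets at some integer time. The time maps of (13) are diffeomorphisms onto their images, so the corresponding initial conditions form a null set.

Thus $\lambda=0$ for almost every initial condition, and $U_\infty$ is then a consensus state. For large $t$, Lemma 2 gives

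$$R\le R^\theta\le(2/c)\|\dot U\|. \tag{15}$$

So $R$ is integrable in time, and by (7), $\|X(t)\|$ has a *positive* limit. Hence $X(t)\to(\zeta,\dots,\zeta)$ with $\zeta\ne0$. Each $\mathcal M_i$ is closed, so $\zeta$ is a solution. This proves (i).

For (ii), regard $R$ as a continuous function on the projectivization of $\mathcal M$. The given line defines an isolated zero of $R$. Take a compact neighborhood of this zero which contains no other, and choose $\epsilon>0$ such that $R\ge\epsilon$ on its boundary. Trajectories that start in its interior with $R<\epsilon$ cannot leave it. Their initial points form a nonempty open subset of $\mathcal M^\circ$, and (i) applies to almost all of them. ∎

**Proof of Corollary 1.** There are $m$ homogeneous equations in $m+1$ unknowns, so Theorem 1 gives a limit $\zeta=(\zeta_0,\zeta')\ne0$. If $\zeta_0$ were zero, then $\zeta'$ would be a common nonzero root of the highest-degree parts. So $\zeta_0\neq0$, and $\zeta'/\zeta_0$ solves the original equations. ∎

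**Proof of Theorem 2.** The weights are now unit weights. Put $Q=I-hH$ and $a=1-h\lambda_{\max}(L)>0$, so that $aI\le Q\le I$. Let $\bar S$ be the compact set of unit vectors in $\mathcal M$. The letters $c$ and $C$ denote positive constants which do not depend on time.

For $Y\in\mathbb C^{mn}$, let $\mu$ be the maximum of $\operatorname{Re}\langle U,Y\rangle$ over $U\in\bar S$. The nearest points to $Y$ in $\mathcal M$ are the vectors $\mu U$ with $U$ a maximizer. At an unperturbed step, $\mu\ge a|X(k)|$. At a perturbed step, $\mu=0$ has probability zero. So almost surely $X(k)\ne0$ for all $k$. Write

$$U_k=\frac{X(k)}{|X(k)|},\qquad u_k=\frac{\nu(k)}{|X(k)|},\qquad R_k=R(U_k),\qquad s_k=|U_{k+1}-U_k|,\qquad\epsilon_\ell=2^{-\ell}.$$

Given the past, $u_{\ell!}$ is uniform on a product of $m$ balls whose common radius lies between $\epsilon_\ell/\sqrt m$ and $\epsilon_\ell$.

*Step 1: descent.* Let $U\in\bar S$, let $U^+$ maximize $\operatorname{Re}\langle\,\cdot\,,QU+u\rangle$ on $\bar S$, and put $D=U^+-U$. Then $\operatorname{Re}\langle D,QU+u\rangle\ge0$, and so

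$$h\big(R(U)-R(U^+)\big)=2\operatorname{Re}\langle D,QU\rangle+\langle D,QD\rangle\ge\frac a2|D|^2-\frac2a|u|^2. \tag{16}$$

Thus $R_k$ does not increase at unperturbed steps. Since $\sum_k|u_k|^2<\infty$, it converges to some $\lambda\ge0$, and $\sum_ks_k^2<\infty$.

Partition $\bar S$ into finitely many semialgebraic $C^1$ manifolds. At an unperturbed step, $QU_k$ is normal to the piece containing $U_{k+1}$. The gradient of $R$ along that piece therefore has norm at most $2s_k/h$ at $U_{k+1}$. Applying Lemma 2 to each piece gives

$$|R_{k+1}-\lambda|^\theta\le Cs_k\quad\text{for all large unperturbed }k. \tag{17}$$

Here $C$ and $\theta$ may depend on $\lambda$.

For $\ell\geq3$ there are at least $(\ell-1)!$ consecutive unperturbed steps immediately before step $\ell!$, and at least as many immediately after it. Each of these two runs contains a step with $s_k^2\le C/(\ell-1)!$. By (17) and monotonicity within the runs,

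$$R_{\ell!}\le\lambda+o(\epsilon_\ell^2),\qquad R_{\ell!+1}\ge\lambda-o(\epsilon_\ell^2). \tag{18}$$

*Step 2: the limit $\lambda$ is zero.* Fix $\delta>0$, let $k=\ell!$, and suppose $R_k\ge\delta$. Apply Proposition 1 with $r=\epsilon_\ell/(4\sqrt m)$ and normalize the result. This gives $U'\in\bar S$ with

$$|U'-U_k|\le2r,\qquad R(U')\le R_k-\delta r^2/2.$$

Choose $\beta\in(0,1]$ with $2\beta^2/(ah)\le\delta/4$. Suppose $u_k$ lies within $\beta r$ of $Q(U'-U_k)$. Then $QU_k+u_k=QU'+u'$ with $|u'|\le\beta r$. Applying (16) to $U'$ and $u'$ gives

$$R_{\ell!+1}\le R_{\ell!}-\frac{\delta\,\epsilon_\ell^2}{64m}. \tag{19}$$

These values of $u_k$ form a ball of radius $\beta r$. All its points have norm at most $3r<\epsilon_\ell/\sqrt m$, so the ball lies in the support of $u_k$. Its conditional probability is therefore bounded below independently of $\ell$.

By the conditional Borel–Cantelli lemma, (19) occurs infinitely often, almost surely on the event $\lambda>\delta$. This contradicts (18). Letting $\delta$ decrease to zero along a sequence shows that $\lambda=0$ almost surely.

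*Step 3: convergence.* We use the finite-length argument of [4] on each run. By (16) and (18),

$$R_{\ell!+1}\le C\epsilon_\ell^2,\qquad s_{\ell!}+s_{\ell!+1}\le C\epsilon_\ell.$$

Let $\ell$ be large and $\ell!+1<k<(\ell+1)!$. If $R_k=0$, then $s_k=0$. Otherwise concavity, (16) and (17) give

$$R_k^{1-\theta}-R_{k+1}^{1-\theta}\ge(1-\theta)R_k^{-\theta}(R_k-R_{k+1})\ge c\,s_k^2/s_{k-1}.$$

In both cases $2s_k\le s_{k-1}+C(R_k^{1-\theta}-R_{k+1}^{1-\theta})$. Summing over the run shows that its total length is at most $C\epsilon_\ell^{2(1-\theta)}$. Hence $\sum_ks_k<\infty$, and $U_k$ converges to a consensus state.

By (17) and the bound on $R_{\ell!+1}$, we also have $\sum_kR_k<\infty$. Finally,

$$1-hR_k-|u_k|\le\frac{|X(k+1)|}{|X(k)|}\le1+|u_k|.$$

So $|X(k)|$ has a finite positive limit. ∎

**Proof of Theorem 3.** Here $\mathcal M_i=\{f_i=0\}\subset\mathbb C^m$, and the weights are unit weights. For almost every system, each $\mathcal M_i$ is smooth and the Jacobian is nonsingular at every root, by Sard's theorem applied to the constant terms. For almost every system, the highest-degree parts also have no common nonzero root.

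The last property makes $V$ proper on $\mathcal M$. Indeed, suppose $V$ stayed bounded along an unbounded sequence. The differences $x_i-x_j$ would stay bounded, and a limit point of $x_1/|x_1|$ along a subsequence tending to infinity would be such a common root. Every trajectory is therefore bounded and exists for all time. By Lemma 2 and the argument of (14), it converges to a critical point of $V$.

Consider a critical point which is not a consensus state, and let $J=\{i:\xi_i\ne0\}$. This set is nonempty. Any proper subset of the rows of $L$ is linearly independent, so the states with $\xi_i=0$ for all $i\notin J$ form a space of complex dimension $m|J|$.

Fix such a state. For $i\in J$, the requirements $f_i(x_i)=0$ and $Df_i(x_i)\in\mathbb C\,\xi_i^*$ impose $m$ independent complex linear conditions on $f_i$. For $i\notin J$, the requirement $f_i(x_i)=0$ imposes one. If $J\ne\mathcal V$, there are more than $m|J|$ conditions in all, so the systems concerned form a null set.

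If $J=\mathcal V$, there are exactly $m^2$ conditions. When $d_i\ge2$, degeneracy of the form $D^2f_i(x_i)$ on $T_{x_i}\mathcal M_i=\ker\xi_i^*$ is one further condition. Thus, for almost every system, every non-consensus critical point has $J=\mathcal V$, and these forms are nondegenerate there.

Take such a point. Since $\sum_i\xi_i=0$, the $m$ normals are dependent, and the tangent spaces share a vector $v\ne0$. This is impossible for a nonsingular linear system, so some $d_i\ge2$. Write $\xi_i^*=\alpha_iDf_i(x_i)$ with $\alpha_i\ne0$. Formula (5) becomes

$$\operatorname{Hess}V(w,w)=\langle w,Hw\rangle-\operatorname{Re}\sum_i\alpha_iD^2f_i(x_i)(w_i,w_i).$$

Suppose this form is nonnegative. By (6), it vanishes at $w=(v,\dots,v)$, so this vector lies in its kernel. It follows that $D^2f_i(x_i)(v,\cdot)=0$ on $T_{x_i}\mathcal M_i$ for every $i$, contrary to nondegeneracy.

Every non-consensus critical point therefore has a direction of negative curvature. As in the proof of Theorem 1, these points attract only a null set. All other trajectories converge to consensus at a root with nonsingular Jacobian, and Theorem 4(ii) below gives the exponential rate. ∎

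## 4. Convergence rates

Call a common point $\zeta$ *transversal* if every $\mathcal M_i$ is smooth at $\zeta$ and the Euclidean normal spaces there are linearly independent. Place orthonormal bases of these normal spaces side by side, and let $\sigma>0$ be the smallest singular value of the resulting matrix. For $Ax=b$ with rows of unit length, $\sigma$ is the smallest singular value of $A$.

**Theorem 4.** *Suppose a trajectory converges to $(\zeta,\dots,\zeta)$.*

*(i) For the flow (2) with $\zeta\neq0$, there is $\alpha>0$ such that $|x_i(t)-\zeta|=O(t^{-\alpha})$.*

*(ii) For the flow (2) or the flow of Theorem 3, convergence is exponential if $\zeta$ is transversal. With unit weights, $|x_i(t)-\zeta|=O(e^{-\rho t})$ for every*

$$\rho<\frac{\sigma^2}{m+\sigma^2}\,\lambda_2(L),$$

*where $\lambda_2(L)$ is the smallest positive eigenvalue of $L$.*

**Proof.** (i) By (13) and Lemma 2, $\dot R\le-cR^{2\theta}$ for large $t$. Hence $R=O(t^{-1/(2\theta-1)})$. By (14), the length of $U$ after time $t$ is $O(R(t)^{1-\theta})$. By (7) and (15), so is the remaining change in $\log\|X\|$.

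(ii) Fix $0<\sigma'<\sigma$. Split $\xi_i=g_i+\eta_i$ into its Euclidean tangential and normal parts at $x_i$. Since $\sum_i\xi_i=0$, for large $t$ we have

$$\sigma'|\eta|\le\Big|\sum_i\eta_i\Big|=\Big|\sum_ig_i\Big|\le\sqrt m\,|g|.$$

Hence $|\xi|^2\le(1+m/\sigma'^2)|g|^2$. With unit weights, $|\xi|^2\ge2\lambda_2(L)V$ and $\dot V=-|g|^2$. Therefore

$$\dot V\le-\frac{2\sigma'^2\lambda_2(L)}{m+\sigma'^2}\,V.$$

Since $|\dot X|\le C\sqrt V$, integration gives the stated rate. For general weights, $-\dot V$ is comparable to $|g|^2$ and $|\xi|^2$ is comparable to $V$, so the same argument applies. ∎

**Remark 2.** For linear equations, part (ii) gives a lower bound to accompany the upper bound $\lambda_2(L)$ of [2]. For nonlinear equations, Theorem 4 describes only the final phase of a trajectory. It does not limit the time spent near unstable equilibria.

## 5. Conclusions

Over the complex numbers, the dimension count that guarantees a solution of a homogeneous system also allows projected consensus to find one. Several questions remain.

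We do not know whether the generic weights in Theorem 1 are necessary. They are used only to exclude convergence to singular points at which the agents disagree. Proposition 1 shows that such points are never local minima, but this alone does not show that they attract a null set. Similarly, we do not know whether the perturbations in (4) can be omitted for almost every initial state.

No bound has been given on the time needed to reach a prescribed disagreement. The negative curvature found at a smooth non-consensus equilibrium is bounded away from zero in terms of $R$ alone, independently of the degrees and coefficients. Turning this into a time bound would require control of trajectories near the singular set.

Finally, the proofs use a fixed undirected graph in an essential way, because they rest on a gradient structure. Linear equations can be solved over directed and time-varying graphs [20, 22]. It is open whether condition (1) suffices in those settings.
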